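# Strict Capacity Gains from Quantum Paths: Copies of a Generic Channel and Pairs of Pauli Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—A quantum path, realized by the quantum SWITCH, sends a carrier through noisy channels in a superposition of orders. Its advantage over the plain cascade of the same channels has so far been certified by computing or bounding the two capacities separately. We compare them directly.

For Lebesgue-almost every channel in any finite dimension $d\ge2$, switching $n\ge2$ copies with any coherent control state strictly increases the classical capacity. It also strictly increases the quantum, private and two-way assisted capacities, unless the capacity in question is zero for the quantum path. This proves a conjecture of Wu et al. for the classical capacity. For the unassisted quantum and private capacities, we show that the exception cannot be removed.

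For pairs of qubit Pauli channels with control state $|+\rangle$, we find in closed form the exact region where the two-way quantum and secret-key capacities increase, and we give an explicit lower bound on the gain. The same bound holds for the unassisted quantum and private capacities on a subclass of pairs. This subclass contains all identical pairs and the three classes studied by Caleffi, Simonov and Cacciapuoti.

**Index Terms**—Quantum capacity, quantum path, quantum SWITCH, causal order, Pauli channel.

## I. Introduction

### A. Motivation

On a classical path, a carrier meets the channels between sender and receiver in a definite order. The quantum SWITCH [2] lets a control system select the order coherently and delivers that system to the receiver. This can make useless channels useful [3]–[5].

Suppose that the channels commute, so that all orders give the same cascade. The receiver recovers the cascade by discarding the control, so the quantum path is never worse. We ask when it is strictly better. The difficulty is that capacities are regularized quantities whose values are usually unknown. Separate estimates detect an advantage only when it exceeds their slack.

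### B. Related Work

Caleffi, Simonov and Cacciapuoti [1] gave upper and lower bounds for the SWITCH of two Pauli channels, extending [4]. They derived sufficient conditions for an advantage in three classes of pairs. For bit- and phase-flip channels with a common error probability $p$, their condition is $p\gtrsim0.3161$. Their lower bound is valid with two-way classical assistance, but can fail without it (Remark 2).

Wu et al. [6] considered $n$ copies of an arbitrary channel. They defined the largest probability $\mathcal P_n$ that the control leaves its initial uniform superposition, and showed that $\mathcal P_n>0$ is necessary for a gain. They conjectured that it is also sufficient outside a null set of channels. For the forward and backward orders, they verified this for the classical capacity and coherent information of qubit Pauli channels, and for the classical capacity of depolarizing channels. They noted that a gain in coherent information need not imply a gain in quantum capacity.

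Other works treat random qubit channels numerically [7], pure-loss channels [8], random channels with large environments [9], and the negativity of postselected outputs [10]. Recent single-letter formulas for the quantum capacity [11] apply at low noise. To our knowledge, the conjecture of [6] and the exact advantage regions below were open.

### C. Outline and Contribution

Our contributions are as follows.

- For copies of almost every channel, a coherent control strictly increases each of the standard capacities, provided that capacity is positive for the quantum path (Theorem 1). Positivity is automatic for the classical capacity.
- For arbitrary pairs of qubit Pauli channels with control $|+\rangle$, we determine exactly when the two-way capacities increase, and we bound the gain from below (Theorem 2).
- For *aligned* Pauli pairs, which include identical channels and Classes I–III of [1], the unassisted quantum capacity increases exactly when it is positive for the quantum path and both control outcomes can occur (Theorem 2).

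Our benchmark is the cascade without intermediate processing. We make no claim of exceeding the bottleneck bound, which [1] and [4] also use as a benchmark.

Sec. II collects properties of capacities. Sec. III gives a general criterion for a strict gain. Secs. IV and V treat generic channels and Pauli channels, and Sec. VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. Channels

Fix $d\ge2$ and let $M_d$ be the $d\times d$ complex matrices. We identify $\sum_sA_s\otimes B_s$ with the map $\rho\mapsto\sum_sA_s\rho B_s$. Juxtaposition of maps denotes composition. We write
$$\Delta(\rho)=\operatorname{Tr}[\rho]\,I/d,\qquad \operatorname{ad}_H(\rho)=[H,\rho].$$

Let $\mathsf T$ be the real affine space of Hermiticity- and trace-preserving maps on $M_d$, and let $\mathsf T_0$ be its space of directions. The complexification $\mathsf V$ of $\mathsf T_0$ consists of all linear maps with traceless outputs. The channels form a convex body in $\mathsf T$. "Almost every" (a.e.) refers to Lebesgue measure on $\mathsf T$.

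### B. Capacities

We write $C$, $Q$ and $P$ for the unassisted classical, quantum and private capacities. We write $Q_2$ and $K_2$ for the quantum and secret-key capacities assisted by two-way public communication. The single-use Holevo information and coherent information, maximized over inputs, are $\chi$ and $I_c$. Set
$$\mathsf F=\{C,\chi,Q,I_c,P,Q_2,K_2\}.$$
Each $f\in\mathsf F$ is finite and nonnegative. It is invariant under input unitaries and cannot increase under post-processing.

The following time-sharing bounds are standard.

**Lemma 1.** Let $\mathcal M$ be a channel on $M_d$ and $0\le\theta\le1$. For $f\in\mathsf F$,
$$f\big(\theta\mathcal M+(1-\theta)\Delta\big)\le\theta f(\mathcal M).\tag{1}$$
For $f\in\{Q,P,Q_2,K_2\}$, unitary channels $\mathcal U_i,\mathcal V_i$, probabilities $w_i$ and an entanglement-breaking channel $\mathcal B$,
$$f\Big(\theta\sum_iw_i\mathcal V_i\mathcal M\,\mathcal U_i+(1-\theta)\mathcal B\Big)\le\theta f(\mathcal M).\tag{2}$$

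*Proof:* To simulate the channel in (2), the sender draws a term of the mixture and announces it. If the term is $\mathcal B$, she measures the input and announces the result, and the receiver prepares the output. Otherwise they use $\mathcal M$ once, with the chosen unitaries.

With probability tending to one, $m$ simulated uses consume at most $(\theta+o(1))m$ uses of $\mathcal M$. The eavesdropper holds an extension of the simulated output, which can be generated from the environment of the simulated channel. Secrecy is therefore preserved. Forward public communication is free for $Q_2$ and $K_2$, and it does not increase $Q$ [12], [13] or $P$ [14]. This proves (2), and hence (1) for these four capacities.

For $C$, the simulation in (1) needs only shared randomness, which can be fixed to its best value. Finally, $\chi$ and $I_c$ are convex in the channel and vanish at $\Delta$. ∎

**Proposition 1.** Each $f\in\mathsf F$ is Fréchet differentiable at almost every channel on $M_d$.

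*Proof:* See Appendix A. ∎

We denote the derivative at $\mathcal C$ by $df_{\mathcal C}$ and extend it complex-linearly to $\mathsf V$. By (1),
$$df_{\mathcal C}(\Delta-\mathcal C)\le-f(\mathcal C).\tag{3}$$

## III. Quantum Paths via the Quantum SWITCH

Let $\mathcal N_1,\dots,\mathcal N_n$ be channels on $M_d$ with Kraus operators $K^{(k)}_s$. For an order $\pi$, set $K_{\pi,\mathbf s}=K^{(\pi(n))}_{s_{\pi(n)}}\cdots K^{(\pi(1))}_{s_{\pi(1)}}$. With a fixed control state $\omega$, the quantum path is
$$\mathcal N_{\rm QS}(\rho)=\sum_{\pi,\pi'}\omega_{\pi\pi'}\,\mathcal C_{\pi\pi'}(\rho)\otimes|\pi\rangle\langle\pi'|,\qquad 
\mathcal C_{\pi\pi'}(\rho)=\sum_{\mathbf s}K_{\pi,\mathbf s}\,\rho\,K_{\pi',\mathbf s}^\dagger .$$
The state $\omega$ may be supported on any subset of the orders. We call it *coherent* if it has a nonzero off-diagonal entry.

Discarding the control leaves the classical path
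$$\mathcal N_{\rm C}=\sum_\pi\omega_{\pi\pi}\,\mathcal C_{\pi\pi}.$$
For commuting channels, $\mathcal N_{\rm C}$ is their common cascade.

The receiver can apply a small rotation conditioned on the control before discarding it. If the quantum path gives no gain, every such rotation must leave the capacity stationary. This imposes linear constraints on the unknown derivative $df$. Unitary invariance generates further constraints, and the next definition asks that together they force $df=0$.

For Hermitian $G$, let $\mathcal U_t(\rho)=e^{itG}\rho\,e^{-itG}$. For a smooth map-valued function $\Phi$ on an open subset of $\mathsf T$, define
$$\partial_G\Phi(\mathcal C)=\frac{d}{dt}\Big|_{t=0}\Phi(\mathcal C\,\mathcal U_t)\,\mathcal U_{-t}.$$

**Definition 1 (Regular point).** Let $\Pi:\mathsf T\to\mathsf T$ and $\Lambda:\mathsf T\to M_d\otimes M_d$ be polynomial maps. A point $\mathcal N_0\in\mathsf T$ is *regular* if the following hold.

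1. The derivative $d\Pi_{\mathcal N_0}$ is invertible, so that $\lambda=\Lambda\circ\Pi^{-1}$ is defined near $\Pi(\mathcal N_0)$.
2. The maps
$$\operatorname{ad}_H\,(\partial_G^j\lambda)\big(\Pi(\mathcal N_0)\big),\qquad G,H\text{ Hermitian},\quad j=0,1,2,\tag{4}$$
span $\mathsf V$ over $\mathbb C$.

A regular point need not be completely positive.

**Proposition 2.** Suppose that $(\Pi,\Lambda)$ has a regular point, and let $f\in\mathsf F$. The following holds for a.e. $\mathcal N\in\mathsf T$. Let $\mathcal S$ be any channel whose output includes a finite-dimensional control, such that $\operatorname{Tr}_c\mathcal S=\Pi(\mathcal N)$ and some control block of $\mathcal S$ is a nonzero multiple of $\Lambda(\mathcal N)$. If $f(\Pi(\mathcal N))>0$, then
$$f(\mathcal S)>f(\Pi(\mathcal N)).$$

*Proof:* See Appendix B. ∎

## IV. Generic Channels

### A. Identical Channels

For $n$ copies of $\mathcal N=\sum_sA_s\otimes B_s$, we have $\mathcal N_{\rm C}=\mathcal N^n$ and $\mathcal C_{\pi\pi'}=\Lambda_\tau(\mathcal N)$, where $\tau=\pi'^{-1}\pi$ and
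$$\Lambda_\tau(\mathcal N)(\rho)=\sum_{\mathbf s}A_{s_n}\cdots A_{s_1}\,\rho\,B_{s_{\tau^{-1}(1)}}\cdots B_{s_{\tau^{-1}(n)}}.\tag{5}$$
Thus copy $k$ acts $k$-th on the left and $\tau(k)$-th on the right. The expression is multilinear in the copies, so it defines a polynomial on all of $\mathsf T$.

**Proposition 3.** For $d,n\ge2$ and every non-identity permutation $\tau$, the pair $(\mathcal N\mapsto\mathcal N^n,\ \Lambda_\tau)$ has a regular point.

*Proof:* See Appendix C. ∎

**Theorem 1.** For each $d\ge2$, there is a null set of channels on $M_d$ such that every channel $\mathcal N$ outside it has the following properties, for all $n\ge2$ and all coherent control states.

1. For $f\in\{C,\chi\}$, we have $f(\mathcal N_{\rm QS})>f(\mathcal N^n)$.
2. For $f\in\{Q,I_c,P,Q_2,K_2\}$, we have $f(\mathcal N_{\rm QS})>f(\mathcal N^n)$ if and only if $f(\mathcal N_{\rm QS})>0$.

*Proof:* Apply Propositions 2 and 3 to each of the countably many triples $(f,n,\tau)$. Discard the resulting null sets, together with the null set of non-invertible linear maps.

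A coherent control gives a block that is a nonzero multiple of some $\Lambda_\tau(\mathcal N)$ with $\tau$ not the identity. Hence the gain is strict whenever $f(\mathcal N^n)>0$. If $f(\mathcal N^n)=0$, statement 2 is immediate. For statement 1, the invertible channel $\mathcal N^n$ is not constant, so $C(\mathcal N^n)\ge\chi(\mathcal N^n)>0$. ∎

Since $\mathcal P_n>0$ is necessary for a gain, statement 1 proves [6, Conjecture 1] for $C$ and $\chi$, in every dimension and for every set of at least two orders.

**Remark 1.** For $Q$, $I_c$ and $P$, the positivity condition cannot be dropped. Take $n=2$ and control $|+\rangle$. Then
$$\mathcal N_{\rm QS}=\sum_\pm\mathcal C_\pm\otimes|\pm\rangle\langle\pm|,\qquad\mathcal C_\pm=\tfrac12\big(\mathcal N^2\pm\Lambda_{(12)}(\mathcal N)\big).$$
At $\mathcal N=\frac13\mathrm{id}+\frac23\Delta$, the identity $\Lambda_{(12)}(\Delta)=\mathrm{id}/d^2$ gives
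$$\mathcal C_+=\Big(\frac19+\frac2{9d^2}\Big)\mathrm{id}+\frac23\Delta,\qquad\mathcal C_-\ne0.$$
For all nearby channels, $\mathcal C_+-\frac12\Delta$ is completely positive and $\mathcal P_2>0$. The quantum path is then an equal mixture of a constant channel and another channel. It is therefore a post-processing of the 50% erasure channel, so $Q=I_c=P=0$. For these three quantities, the unqualified conjecture fails on an open set.

### B. Distinct Channels

If $\mathcal D$ has $d^2$ distinct eigenvalues, every channel commuting with it equals $r(\mathcal D)$ for a unique real polynomial with $\deg r<d^2$ and $r(1)=1$. We measure commuting pairs in the coordinates $(\mathcal D,r)$.

**Corollary 1.** Fix $d\ge2$, a coherent state of the control qubit and $f\in\mathsf F$. Then $f(\mathcal N_{\rm QS})>0$ implies $f(\mathcal N_{\rm QS})>f(\mathcal N_{\rm C})$ for

1. almost every commuting pair of channels $(\mathcal D,\mathcal E)$;
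2. almost every pair of channels $(\mathcal D,\mathcal E)$.

In case 2, the benchmark is the random-order path $\omega_{00}\mathcal E\mathcal D+\omega_{11}\mathcal D\mathcal E$, with the order not announced. No comparison with the better fixed order is claimed there.

*Proof:* Use the parameter $\mu=r$ in case 1 and $\mu=\mathcal E-\mathcal D$ in case 2. The maps $\Pi_\mu(\mathcal D)=\mathcal N_{\rm C}$ and $\Lambda_\mu(\mathcal D)=\mathcal C_{01}$ are polynomial in $(\mu,\mathcal D)$.

At the parameter value giving $\mathcal E=\mathcal D$, Proposition 3 provides a regular point $\mathcal N_0$. Its regularity is witnessed by the nonvanishing of determinants that are rational in $\mu$. Hence $\mathcal N_0$ is regular for a.e. $\mu$, and Proposition 2 applies to a.e. slice.

The exceptional set defined in Appendix B is jointly measurable, because $f$ and $df$ are measurable and $(\mu,\mathcal D)\mapsto\Pi_\mu(\mathcal D)$ is a submersion a.e. Fubini's theorem completes the proof. ∎

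## V. Pauli Channels

Pauli channels form a null set, so they need a separate argument. Throughout this section the control state is $|+\rangle$.

### A. Arbitrary Pauli Channels

For a nonnegative vector $v$, let $\mathcal P_v(\rho)=\sum_{i=0}^3v_i\sigma_i\rho\,\sigma_i$. Write $v_{\max}$ for its largest entry and $v^\downarrow$ for its decreasing rearrangement. Define $\oplus$ by $\sigma_i\sigma_j\propto\sigma_{i\oplus j}$.

For channels $\mathcal D=\mathcal P_x$ and $\mathcal E=\mathcal P_y$, the control records whether the two errors commute [1], [5]:
$$\mathcal N_{\rm QS}=\mathcal P_a\otimes|+\rangle\langle+|+\mathcal P_b\otimes|-\rangle\langle-|,\qquad\mathcal N_{\rm C}=\mathcal P_c,\qquad c=a+b.$$
Here, for $\{j,k,l\}=\{1,2,3\}$,
$$a_0=\sum_ix_iy_i,\qquad a_k=x_0y_k+x_ky_0,\qquad b_0=0,\qquad b_k=x_jy_l+x_ly_j.$$
The outcome $|-\rangle$ has probability $\eta=\sum_kb_k$.

**Definition 2 (Aligned pair).** The pair $(\mathcal D,\mathcal E)$ is *aligned* if, for some $g$, the vector $(a_i+b_{i\oplus g})_i$ is a permutation of $a^\downarrow+b^\downarrow$.

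**Theorem 2.** Let $\mathcal D,\mathcal E$ be qubit Pauli channels. Assume either that $f\in\{Q_2,K_2\}$, or that the pair is aligned and $f\in\{Q,P\}$.

1. If $c_{\max}>\frac12$, then
$$f(\mathcal N_{\rm QS})\ge\gamma\,f(\mathcal N_{\rm C}),\qquad\gamma=\frac{2(a_{\max}+b_{\max})-1}{2c_{\max}-1},\tag{6}$$
and $\gamma>1$ exactly when $0<\eta<1$.
2. We have $f(\mathcal N_{\rm QS})>f(\mathcal N_{\rm C})$ if and only if $0<\eta<1$ and $f(\mathcal N_{\rm QS})>0$.
3. For $f\in\{Q_2,K_2\}$, the advantage region is exactly
$$0<\eta<1\quad\text{and}\quad\big(2a_{\max}>1-\eta\ \text{ or }\ 2b_{\max}>\eta\big).$$

*Proof:* See Appendix D. ∎

**Remark 2.** In [1], the capacity of $\mathcal N_{\rm QS}$ is taken to be the average of the capacities of its two branches. This fails for $Q$. Take $x=(\frac12,\frac12,0,0)$ and $y=(\frac13,0,\frac14,\frac5{12})$, so that
$$a=\tfrac1{24}(4,4,3,5),\qquad b=\tfrac1{24}(0,0,5,3).$$
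Then $\mathcal P_a-\frac12\Delta$ is completely positive, and $Q(\mathcal N_{\rm QS})=0$ as in Remark 1. However, [1, Proposition 3] gives the positive lower bound $\frac13(1-H_2(3/8))$, where $H_2$ is the binary entropy. That bound does hold for $Q_2$, since the receiver can announce the branch. Our proofs do not use the averaging formula.

### B. Aligned Pairs

**Corollary 2.** Statements 1 and 2 of Theorem 2 hold for $Q$ and $P$ in both of the following cases.

1. One of $a,b$ has exactly one nonzero entry. This covers the heralded noiseless pairs in Classes I–III of [1].
2. After a common relabeling of $\sigma_1,\sigma_2,\sigma_3$, we have $x_1\ge x_2\ge x_3$, $y_1\ge y_2\ge y_3$ and $(x_0-x_1)(y_0-y_1)\ge0$. This covers all identical pairs.

*Proof:* In case 1, choose $g$ so that the single nonzero entry meets a largest entry of the other vector. In case 2, we have $a_0\ge x_0y_0+x_1y_1\ge a_1\ge a_2\ge a_3$ and $b_3\ge b_2\ge b_1\ge b_0$. Thus $g=3$ aligns the pair. ∎

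### C. Bit- and Phase-Flip Channels

Let $x=(1-p,p,0,0)$ and $y=(1-q,0,0,q)$.

**Corollary 3.** For all $p,q\in(0,1)$, the quantum path strictly increases $Q_2$ and $K_2$. It strictly increases $Q$ and $P$ whenever they are positive for the quantum path. If $(1-p)(1-q)>\frac12$, each of these four capacities satisfies
$$f(\mathcal N_{\rm QS})-f(\mathcal N_{\rm C})\ge\frac{2pq}{(1-2p)(1-2q)}\Big(1+H_2(pq)-H_2(p)-H_2(q)\Big).$$

*Proof:* Here $b=(0,0,pq,0)$, so the pair is aligned and $2b_{\max}>\eta=pq$. Theorem 2 gives the strict inequalities.

By (6), the gap is at least $(1-\gamma^{-1})f(\mathcal N_{\rm QS})$. Under the stated condition, $1-\gamma^{-1}$ is the displayed prefactor. The last factor is the coherent information of $\mathcal N_{\rm QS}$ at the maximally mixed input [4], which is a lower bound on all four capacities. ∎

In particular, the comparison of two-way capacities with the cascade has no threshold such as $p\approx0.3161$.

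## VI. Conclusions

A strict capacity gain can be proved without computing either capacity. For copies of almost every channel, a coherent quantum path beats the cascade in each capacity considered here that is positive for the path. For qubit Pauli pairs with control $|+\rangle$, the two-way advantage region is explicit.

Two questions remain open. The first is whether statement 2 of Theorem 2 holds for the unassisted capacities of non-aligned pairs. The second is the size of the gain in Theorem 1, for which our proof gives no explicit bound.

## Appendix A: Proof of Proposition 1

We use the theorem of Chabrillac and Crouzeix [15]: a real function on an open box in $\mathbb R^N$ that is nonincreasing in each coordinate is Fréchet differentiable almost everywhere.

Let $\mathcal C_*$ be an invertible channel in the interior of the set of channels. Choose interior channels $\mathcal R_1,\dots,\mathcal R_N$ such that the maps $\mathcal R_i-\mathrm{id}$ form a basis of $\mathsf T_0$. Then the maps $v_i=(\mathcal R_i-\mathrm{id})\mathcal C_*$ also form a basis.

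For $\mathcal C$ near $\mathcal C_*$, the map $\mathrm{id}+v_i\mathcal C^{-1}\in\mathsf T$ is close to $\mathcal R_i$, so it is a channel. Hence, for $0\le s\le1$,
$$\mathcal C+sv_i=(\mathrm{id}+s\,v_i\mathcal C^{-1})\,\mathcal C$$
is a post-processing of $\mathcal C$. In the coordinates given by the $v_i$, the function $f$ is therefore nonincreasing in each coordinate on a box around $\mathcal C_*$.

Countably many such boxes cover all channels except a null set. This proves the proposition. It also shows that $f$ and $df$ are Lebesgue measurable. ∎

## Appendix B: Proof of Proposition 2

Call $\mathcal N$ *exceptional* if $\mathcal C=\Pi(\mathcal N)$ is a channel with $f(\mathcal C)>0$, and either $\mathcal C$ is not an interior point of differentiability of $f$, or
$$df_{\mathcal C}\big(\operatorname{ad}_H\Lambda(\mathcal N)\big)=0\quad\text{for all Hermitian }H.\tag{7}$$

*Step 1: non-exceptional points give a gain.* Let $\mathcal S$ be as in the statement, and choose $H$ violating (7). For a Hermitian operator $M$ on the control, define the channel
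$$\mathcal C_s(\rho)=\operatorname{Tr}_c\big[e^{isH\otimes M}\mathcal S(\rho)\,e^{-isH\otimes M}\big].$$
Then $\mathcal C_0=\mathcal C$, and
$$\frac{d}{ds}\Big|_{s=0}f(\mathcal C_s)=i\,df_{\mathcal C}\big(\operatorname{ad}_H\operatorname{Tr}_c[(I\otimes M)\mathcal S(\cdot)]\big).$$
The right side is complex-linear in $M$. It is nonzero for the matrix unit that extracts the block proportional to $\Lambda(\mathcal N)$, so it is nonzero for some Hermitian $M$. For a small $s$ of the appropriate sign, data processing gives $f(\mathcal S)\ge f(\mathcal C_s)>f(\mathcal C)$.

*Step 2: localization.* By the chain rule, the maps (4) are rational functions of the base point, with powers of $\det d\Pi$ as denominators. Choose finitely many triples $(H,G,j)$ that give a basis of $\mathsf V$ at the regular point. Their determinant is a nonzero rational function. Hence, on an open set of full measure, $d\Pi$ is invertible and the same triples give a basis.

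Cover this set by countably many open sets, each mapped diffeomorphically by $\Pi$ onto a bounded open set $\Omega$. Diffeomorphisms preserve null sets. By Proposition 1, it remains to show that the following measurable set $B\subset\Omega$ is null: the interior channels $\mathcal C$ at which $f$ is positive and differentiable, and $df_{\mathcal C}(\operatorname{ad}_H\lambda(\mathcal C))=0$ for all Hermitian $H$.

*Step 3: differentiating the constraint.* Let $\Phi:\Omega\to\mathsf V$ be smooth. Suppose that $df_{\mathcal C}(\Phi(\mathcal C))=0$ on a subset $B'$ of full measure in $B$. We claim that $df_{\mathcal C}(\partial_G\Phi(\mathcal C))=0$ a.e. on $B$.

The affine maps $\mathcal C\mapsto\mathcal C\,\mathcal U_t$ tend to the identity as $t\to0$. Hence $1_{B'}(\,\cdot\;\mathcal U_t)\to1_{B'}$ in $L^1$, and the convergence holds a.e. along some sequence of nonzero $t_k\to0$. For a.e. $\mathcal C\in B'$, it follows that $\mathcal C\,\mathcal U_{t_k}\in B'$ for all large $k$. Unitary invariance of $f$ then gives
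$$df_{\mathcal C}\big(\Phi(\mathcal C\,\mathcal U_{t_k})\,\mathcal U_{-t_k}\big)=df_{\mathcal C\mathcal U_{t_k}}\big(\Phi(\mathcal C\,\mathcal U_{t_k})\big)=0.$$
Subtract $df_{\mathcal C}(\Phi(\mathcal C))=0$, divide by $t_k$ and let $k\to\infty$. This proves the claim. It uses no continuity of $df$.

Apply the claim at most twice to each of the finitely many chosen triples, starting from $\Phi=\operatorname{ad}_H\lambda$. At a.e. $\mathcal C\in B$, the functional $df_{\mathcal C}$ annihilates a basis of $\mathsf V$, so it is zero. But (3) shows that $df_{\mathcal C}\ne0$ everywhere on $B$. Hence $B$ is null. ∎

## Appendix C: Proof of Proposition 3

The map $\Pi(\mathcal N)=\mathcal N^n$ is a local analytic diffeomorphism at $\mathrm{id}$. Let $\lambda=\Lambda_\tau\circ\Pi^{-1}$ there. For $\mathcal M\in\mathsf T_0$ and Hermitian $G$, set
$$F(\epsilon,t)=\lambda\big((\mathrm{id}+\epsilon\mathcal M)\,\mathcal U_{nt}\big)\,\mathcal U_{-nt}.$$
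This function is analytic near $(0,0)$, and
$$\partial_t^jF(\epsilon,0)=n^j\,\partial_G^j\lambda(\mathrm{id}+\epsilon\mathcal M).$$
We show that $\Pi^{-1}(\mathrm{id}+\epsilon\mathcal M)$ is regular for a suitable $\mathcal M$ and small $\epsilon\ne0$. Write $V=e^{itG}$.

*Step 1: first order in $\epsilon$.* Since $\Lambda_\tau(\mathcal U_t)=\mathcal U_{nt}$, we have $F(0,t)=\mathrm{id}$. Write the $n$-th root of $(\mathrm{id}+\epsilon\mathcal M)\,\mathcal U_{nt}$ as $(\mathrm{id}+\epsilon\mathcal L_t+O(\epsilon^2))\,\mathcal U_t$. By (5), a term $A\otimes B$ of $\mathcal L_t$ in copy $k$ contributes
$$V^{n-k}AV^{k-n}\otimes V^{n-\tau(k)}BV^{\tau(k)-n}$$
to $\partial_\epsilon F(0,t)$.

Define commuting operators on $M_d\otimes M_d$ by $\xi(A\otimes B)=i[G,A]\otimes B$ and $\zeta(A\otimes B)=A\otimes i[G,B]$. Set
$$g_\tau(t)=\sum_{k=1}^n e^{t\left((n-k)\xi+(n-\tau(k))\zeta\right)}.$$
Then $\partial_\epsilon F(0,t)=g_\tau(t)\mathcal L_t$. The same calculation for the identity permutation $\iota$ gives $\mathcal M=g_\iota(t)\mathcal L_t$.

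Up to order $t^2$, the operators $g_\tau$ and $g_\iota$ differ only in the mixed term:
$$g_\tau(t)-g_\iota(t)=\tfrac12\alpha t^2\,\Gamma_G+O(t^3),\qquad\alpha=\sum_k(k-\tau(k))^2>0,$$
where $\Gamma_G=-\xi\zeta$, that is, $\Gamma_G(A\otimes B)=[G,A]\otimes[G,B]$. Since $g_\iota(t)=n+O(t)$,
$$\partial_\epsilon F(0,t)=\mathcal M+\frac{\alpha t^2}{2n}\,\Gamma_G(\mathcal M)+O(t^3).$$
Consequently, as $\epsilon\to0$,
$$F(\epsilon,0)\to\mathrm{id},\qquad\epsilon^{-1}\partial_t^2F(\epsilon,0)\to\frac\alpha n\Gamma_G(\mathcal M),\qquad\epsilon^{-2}\partial_tF(\epsilon,0)\to\Theta_G(\mathcal M).$$
Here $\Theta_G(\mathcal M)=\frac12\partial_\epsilon^2\partial_tF(0,0)$ is a quadratic polynomial in $\mathcal M$.

Spanning is an open condition. It therefore suffices to find $\mathcal M\in\mathsf T_0$ such that, as $G$ and $H$ vary, the maps
$$\operatorname{ad}_H,\qquad\operatorname{ad}_H\Gamma_G(\mathcal M),\qquad\operatorname{ad}_G\Theta_G(\mathcal M)\tag{8}$$
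span $\mathsf V$.

*Step 2: the direction $\mathcal M_0=\Delta-\mathrm{id}$.* The root is now exactly $(1-\delta)\,\mathcal U_t+\delta\Delta$, where $(1-\delta)^n=1-\epsilon$. Expand (5) according to the copies in which $\Delta$ is chosen.

If $\Delta$ is never chosen, the contribution to $F$ is independent of $t$. If it is chosen once, or in two copies $k<l$ with $\tau(k)<\tau(l)$, every output is a scalar multiple of a power of $V$. Such terms are annihilated by $\operatorname{ad}_G$.

For two copies $k<l$ with $\tau(k)>\tau(l)$, use $\Delta=d^{-1}\sum_{r,s}E_{rs}\otimes E_{sr}$ and the matrix-unit identity
$$\sum_{r,s,r',s'}E_{rs}\,X\,E_{r's'}\,Y\,E_{sr}\,Z\,E_{s'r'}=ZYX.$$
Take $X=V^{l-k-1}$, $Y=V^{k-1}\rho\,V^{1-\tau(l)}$ and $Z=V^{1+\tau(l)-\tau(k)}$. Including the outer factors $V^{n-l}$ and $V^{\tau(k)-n}$, the term becomes $d^{-2}\,\mathcal U_{(n-m)t}(\rho)$, where
$$m=(l-k)+(\tau(k)-\tau(l))>0.$$
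Its contribution to $F$ is $\delta^2(1-\delta)^{n-2}d^{-2}\,\mathcal U_{-mt}$.

All remaining terms have weight $O(\delta^3)$. Let $\beta>0$ be the sum of $m$ over the inversions of $\tau$. Since $\delta=\epsilon/n+O(\epsilon^2)$,
$$\operatorname{ad}_G\Theta_G(\mathcal M_0)=-\frac{i\beta}{n^2d^2}\operatorname{ad}_G^2.\tag{9}$$
Expanding the commutators in $\Gamma_G$ also gives
$$d\,\Gamma_G(\mathcal M_0)(\rho)=2G\operatorname{Tr}[G\rho]-G^2\operatorname{Tr}[\rho]-I\operatorname{Tr}[G^2\rho].\tag{10}$$

*Step 3: $d\ge3$.* Take $\mathcal M=\mathcal M_0$, and let $W$ be a linear functional on $\mathsf V$ that annihilates (8). Choose a linear map $w:M_d\to M_d$ such that
$$W\big(X\operatorname{Tr}[Y\,\cdot\,]\big)=\operatorname{Tr}[X\,w(Y)]\qquad\text{for traceless }X.$$
By (10), $2[G,w(G)]=[G^2,w(I)]$ for every Hermitian $G$. Thus $u(G)=w(G)-\frac12\{G,w(I)\}$ commutes with $G$.

Linear maps with this property were classified by Brešar [16]. We include a direct argument. Polarization gives
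$$[u(G),G']=[G,u(G')].\tag{11}$$
Let $G$ be a rank-one orthogonal projection, so that $u(G)$ is block diagonal with respect to $G$. Take $G'$ supported on $\ker G$ and compress (11) to $\ker G$. The right side vanishes, so $u(G)$ is scalar on $\ker G$. Hence $u(G)\in\kappa_GG+\mathbb CI$ for some scalar $\kappa_G$.

By (11), $\kappa_G=\kappa_{G'}$ for noncommuting rank-one projections. Any two rank-one projections both fail to commute with some third one, so $\kappa_G=\kappa$ is constant. These projections span $M_d$. Therefore $w(Y)=\frac12\{Y,z\}$ modulo $\mathbb CI$, where $z=w(I)+\kappa I$.

For $\Phi=\sum_jA_j\otimes B_j\in\mathsf V$, the expansion $\Phi=\sum_{r,s}\Phi(E_{rs})\operatorname{Tr}[E_{sr}\,\cdot\,]$ now gives
$$W(\Phi)=\tfrac12\sum_j\big(\operatorname{Tr}[A_jz]\operatorname{Tr}[B_j]+\operatorname{Tr}[A_j]\operatorname{Tr}[B_jz]\big).$$
By (9), $W$ annihilates $\operatorname{ad}_G^2=G^2\otimes I-2G\otimes G+I\otimes G^2$. For traceless $G$, this says
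$$\operatorname{Tr}\big[G^2(d\,z+\operatorname{Tr}[z]I)\big]=0.$$
Every rank-two orthogonal projection is such a square, and these projections span $M_d$ when $d\ge3$. Hence $d\,z+\operatorname{Tr}[z]I=0$, which forces $z=0$. Thus $W=0$, and (8) spans $\mathsf V$.

*Step 4: $d=2$.* Write $\sigma_u=\sum_{k=1}^3u_k\sigma_k$. Define $R:M_2\otimes M_2\to\mathbb C^3\otimes\mathbb C^3$ by
$$R(\sigma_u\otimes\sigma_v)=u\otimes v,\qquad R(A\otimes I)=R(I\otimes A)=0.$$
On the 12-dimensional space $\mathsf V$, the kernel of $R$ is the three-dimensional span of the maps $\operatorname{ad}_H$. So $R$ maps $\mathsf V$ onto the $3\times3$ matrices, and it suffices to show that the images of (8) span them.

Put $L_gu=g\times u$ and
$$N_g=(L_g\otimes L_g)R(\mathcal M),\qquad D_h=L_h\otimes1+1\otimes L_h.$$
The Pauli multiplication rule gives
$$R\big(\operatorname{ad}_{\sigma_h}\Gamma_{\sigma_g}(\mathcal M)\big)=-4i\,D_hN_g,$$
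which is always a traceless matrix.

Write $e_{jk}=e_j\otimes e_k$ and $D_k=D_{e_k}$. Temporarily allow $\mathcal M\in\mathsf V$, and choose $R(\mathcal M)=e_{12}+e_{33}$. Then
$$N_{e_1}=e_{22},\qquad N_{e_3}=-e_{21},\qquad N_{e_1+e_3}-N_{e_1}-N_{e_3}=e_{23}.$$
Applying the operators $D_k$ gives
$$\begin{aligned}
D_1e_{21}&=e_{31},&D_2e_{21}&=-e_{23},&D_3e_{21}&=e_{22}-e_{11},\\
D_1e_{23}&=e_{33}-e_{22},&D_2e_{23}&=e_{21},&D_3e_{23}&=-e_{13},\\
D_1e_{22}&=e_{32}+e_{23},&&&D_3e_{22}&=-e_{12}-e_{21}.
\end{aligned}$$
These eight matrices form a basis of the traceless matrices. The corresponding determinant is thus a nonzero complex polynomial in $\mathcal M\in\mathsf V$. It cannot vanish identically on the real form $\mathsf T_0$.

The polynomial $\operatorname{Tr}R(\operatorname{ad}_{\sigma_3}\Theta_{\sigma_3}(\mathcal M))$ is nonzero at $\mathcal M_0$, by (9) and $R(\operatorname{ad}_{\sigma_3}^2)=-2e_{33}$. Choose $\mathcal M\in\mathsf T_0$ at which neither polynomial vanishes. Then (8) spans $\mathsf V$. ∎

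## Appendix D: Proof of Theorem 2

We use three standard facts.

- A qubit Pauli channel is entanglement-breaking exactly when all its probabilities are at most $\frac12$ [17].
- A Bell-diagonal state with a weight above $\frac12$ has positive two-way distillable entanglement [12].
- Every permutation of the four Pauli probabilities can be realized by unitaries before and after the channel. Equivalently, it can be realized by local unitaries on the Choi state [12].

*Step 1: the most likely error depends on the control outcome.* Assume $c_{\max}>\frac12$ and $0<\eta<1$. We show that $a_{\max}+b_{\max}>c_{\max}$.

Otherwise, one index $k$ maximizes $a$, $b$ and $c$, with $a_k,b_k>0$. Since $b_0=0$, we may relabel so that $k=3$. From $c_3=\sum_ix_iy_{i\oplus3}>\frac12$, we get $x_i>\frac12$ for some $i$. Then
$$\tfrac12<c_3\le x_iy_{i\oplus3}+(1-x_i)(1-y_{i\oplus3})$$
forces $y_{i\oplus3}>\frac12$. The vectors $a,b$ are symmetric in $x$ and $y$, so two cases remain.

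Suppose first that $x_0,y_3>\frac12$. Let $m=\max(x_1,x_2)$, which is positive because $b_3>0$. Then
$$b_3\le m(y_1+y_2)<m\,y_3\le\max(b_1,b_2),$$
a contradiction.

Suppose next that $x_1,y_2>\frac12$, and recall that $a_3>0$.

- If $x_0\ge x_3$, then $x_0>0$ and $a_3\le x_0(y_0+y_3)<x_0y_2\le a_2$.
- If $y_0\ge y_3$, then $y_0>0$ and $a_3\le y_0(x_0+x_3)<y_0x_1\le a_1$.
- Otherwise, $a_0-a_3\ge(x_3-x_0)(y_3-y_0)>0$.

Each alternative contradicts the maximality of $a_3$. Hence $\gamma>1$.

If $\eta\in\{0,1\}$, the output control state is fixed. The two paths then have equal capacities, and $\gamma=1$ whenever it is defined.

*Step 2: sorting the branches.* Put $v=a^\downarrow+b^\downarrow$. We claim that
$$f(\mathcal N_{\rm QS})\ge f(\mathcal P_v).\tag{12}$$

For an aligned pair, the receiver measures the control and applies $\sigma_g$ on outcome $|-\rangle$. The resulting channel is unitarily equivalent to $\mathcal P_v$.

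For an arbitrary pair with two-way assistance, the sender transmits half of a Bell pair and the receiver announces the control outcome. They sort the Bell weights of their conditional state by local unitaries, and then teleport the input through it. This simulates $\mathcal P_v$ with one use of $\mathcal N_{\rm QS}$. Secrecy is preserved as in Lemma 1. This proves (12).

*Step 3: the gain factor.* Assume $c_{\max}>\frac12$. Set $\theta=1/\gamma\in(0,1]$ and
$$u=\theta v+(1-\theta)\big(\tfrac12,\tfrac12,0,0\big).$$
The vector $u$ is nonincreasing, and its first entry is $c_{\max}$. The sums of its first two and first three entries are at least those of $v$. Since $v$ majorizes $c=a+b$, so does $u$.

By the Hardy–Littlewood–Pólya and Birkhoff theorems, $c=\sum_\pi w_\pi\,\pi u$ for some probabilities $w_\pi$ on the permutations of four entries. Therefore
$$\mathcal P_c=\theta\sum_\pi w_\pi\mathcal P_{\pi v}+(1-\theta)\mathcal B,$$
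where $\mathcal B$ is a Pauli channel with all probabilities at most $\frac12$, hence entanglement-breaking. By (2) and (12),
$$f(\mathcal N_{\rm C})\le\theta f(\mathcal P_v)\le\theta f(\mathcal N_{\rm QS}).$$
Together with Step 1, this proves statement 1.

*Step 4: the advantage region.* If $c_{\max}>\frac12$, statement 2 follows from statement 1 and the equality of capacities for $\eta\in\{0,1\}$. If $c_{\max}\le\frac12$, then $f(\mathcal N_{\rm C})=0$, and statement 2 follows from that equality alone.

For statement 3, suppose that $2a_{\max}\le1-\eta$ and $2b_{\max}\le\eta$. Every branch is then entanglement-breaking, so $Q_2(\mathcal N_{\rm QS})=K_2(\mathcal N_{\rm QS})=0$. If either inequality fails, transmitting half of a Bell pair heralds a distillable state with positive probability. Then $K_2(\mathcal N_{\rm QS})\ge Q_2(\mathcal N_{\rm QS})>0$. Statement 2 completes the proof. ∎
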